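\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{A Secure Data Rate Theorem for Remote State Estimation with an Eavesdropper on a Reversible Monotone Markov Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports an unstable linear Gaussian process in packets of $B$ bits, over a packet dropping link with public acknowledgements. An eavesdropper overhears some of the packets. We determine the least rate at which information about the trajectory is revealed, over all causal codes that keep the expected estimation error covariance bounded. The sensor has private randomness but shares no secret with the estimator, and $B$ satisfies a data rate condition that is needed, up to its boundary, for estimation alone. Let the estimator receive packets i.i.d.\ with probability $\lambda$. Let the eavesdropper's link be independent of this link, with mean reception probability $\lambda_e$, and be driven by a finite, reversible, stochastically monotone Markov chain that the sensor never observes. Then the least rate is
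$$[\kappa h-(1-\lambda_e)(\lambda B-h)]^+,$$
where $h$ is the sum of the logarithms of the unstable eigenvalue magnitudes, and $\kappa$ is the probability that a packet repeated until acknowledged is overheard. When the bracket is negative, the total information revealed over the infinite horizon can be made arbitrarily small. We also solve the benchmark in which the channel state is fed back. For two-state Markov drops with nonnegative memory on both links, we give a lower bound which is exact outside one explicit heavily loaded regime.
\end{abstract}

\section{Introduction}
A wireless sensor cannot choose who hears it. When its packets describe a physical process, a listener may reconstruct how that process has been operated. Information theoretic security seeks to prevent this without assumptions on the listener's computing power, by using differences between the two links \cite{Wyner}. With public feedback, this is possible even when the listener has the better link \cite{Maurer}.

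For remote state estimation, Leong, Quevedo, Dolz and Dey \cite{Leong} studied a sensor that either transmits its local estimate or stays silent. For unstable systems they showed that scheduling can make the eavesdropper's expected error unbounded, but that any schedule which keeps the estimator's error bounded reveals information at a positive rate; see also \cite{LeongInfo}. Other works withhold measurements \cite{Tsiamis1}, encode real valued packets using acknowledgements \cite{Tsiamis2} or pre-arranged random sequences \cite{Kennedy}, or code over uncertain wiretap channels \cite{Wiese}. Their guarantees concern the eavesdropper's error in the current state. This error can diverge while most of the trajectory is disclosed: the code of \cite{Tsiamis2}, for instance, transmits combinations of the process noise openly. The question raised by \cite{Leong} therefore remains. How much information \emph{must} be revealed in order to track an unstable system?

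For packets of finite length, the answer should be a secure version of the data rate theorem \cite{NairEvans,Minero,MineroMarkov}. The closest earlier result is that of Czap, Prabhakaran, Fragouli and Diggavi \cite{Czap}, who found the secret message capacity of the \emph{memoryless} erasure channel with public acknowledgements. They generate key from packets that the eavesdropper misses, spend key only on packets that it hears, and prove a converse by balancing the two amounts. We use all three ideas. Markov wiretap channels whose state is fed back are treated in \cite{Dai}.

Fading links have memory, and an eavesdropper does not report its fading state. The key balance is then insufficient: the amount of news in a packet is correlated with the event that the packet is overheard, and a code might exploit this correlation. Revealing the state to the sensor removes the difficulty but changes the answer. Our main tool is an inequality that controls the correlation for every code. A summation by parts turns the possible gain over plain retransmission into a Dirichlet form of the fading chain, and the sensor's ignorance of the state fixes the sign of that form. To our knowledge, no matching converse was previously available for an eavesdropper with hidden memory in this setting, even for block transmission of messages.

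\emph{Summary of contributions}: We assume error free public acknowledgements, private randomness at the sensor, a public random seed, and the data rate condition \eqref{eq:track}.
\begin{itemize}
\item For i.i.d.\ drops at the estimator and an independent, reversible, monotone hidden Markov link to the eavesdropper, the least leakage rate is found in closed form, for vector systems and over all causal codes (Theorem~\ref{thm:main}).
\item In the same setting, the least rate is zero if and only if $\lambda B\ge h\big(1+\kappa/(1-\lambda_e)\big)$. Above this threshold the total leakage can be made arbitrarily small, and the expected eavesdropper error covariance can be kept within any factor of the open loop covariance at all times (Corollary~\ref{cor:main}).
\item For independent two-state Markov drops with nonnegative memory on both links, a lower bound of the same form is derived. It is attained unless the estimator's link is heavily loaded and also so bursty that it pays to wait for a good slot (Theorem~\ref{thm:both}).
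\item As a benchmark, when the channel state is fed back, the least rate is given by a linear program for every finite irreducible Markov channel (Theorem~\ref{thm:known}).
\end{itemize}
Our codes keep the estimator's error bounded. We do not optimize that bound.

Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} three preliminary results. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown eavesdropper channel states. Section~\ref{sec:both} allows memory on both links. Section~\ref{sec:num} contains an example, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
The process and measurements are
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^n$ and $(A,C)$ is detectable. The variables $x_0$, $w_k$, $v_k$ are independent, zero mean and Gaussian, with noise covariances $Q>0$ and $R>0$. We write $x$ for the whole trajectory. Logarithms are to base 2, and $[t]^+=\max(t,0)$. Order the eigenvalues $\sigma_i$ of $A$ by decreasing magnitude, and put
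$$h_m\triangleq\sum_{i=1}^m\log\max(|\sigma_i|,1),\qquad h\triangleq h_n .$$
We assume that $A$ is unstable, so that $h>0$.

At each time $k\ge1$ the sensor sends a packet $z_k\in\{0,1\}^B$. The estimator receives it if $\gamma_k=1$, and the eavesdropper if $\gamma_{e,k}=1$. The binary variables $\gamma_k,\gamma_{e,k}$ are functions of a channel state $s_k$. The process $\{s_k\}_{k\ge0}$ is a stationary irreducible finite Markov chain, with transition matrix $\Pi$ and stationary law $\pi$. Let
$$\lambda\triangleq\Prob(\gamma_k=1),\qquad\lambda_e\triangleq\Prob(\gamma_{e,k}=1),\qquad q\triangleq1-\lambda_e,$$
all in $(0,1)$.

The sensor has private randomness $\xi$, and all three parties see a random seed $\omega$. The plant, the channel, $\xi$ and $\omega$ are mutually independent. A \emph{code} specifies $z_k$ as an arbitrary measurable function of $y_0,\dots,y_k$, $\xi$, $\omega$ and
\begin{itemize}
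\item $s_0,\dots,s_{k-1}$, when the channel state is \emph{known};
\item the acknowledgements $\gamma_0,\dots,\gamma_{k-1}$, when it is \emph{unknown}.
\end{itemize}
Every slot carries a packet, which may be a constant.

Let $Y^k$ and $Z^k$ be the packets received up to time $k$ by the estimator and the eavesdropper, and let $V^k\triangleq(Y^k,Z^k)$. The information sets are
$$\mathcal I_k\triangleq(\omega,s_0,\dots,s_k,Y^k),\qquad\mathcal I_{e,k}\triangleq(\omega,s_0,\dots,s_k,Z^k).$$
In the unknown case, the conditional law of $x$ given $\mathcal I_k$ depends on the states only through the acknowledgements, so the estimator need not observe anything more. Let $P_{k|k}$ and $P_{e,k|k}$ be the conditional covariances of $x_k$ given these two sets. Following \cite{Leong}, we require
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\tr\E[P_{k|k}]<\infty,$$
and call such a code \emph{admissible}. Define
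$$J_K\triangleq I(x;\mathcal I_K),\qquad L_K\triangleq I(x;\mathcal I_{e,K}),\qquad L^*\triangleq\inf_{\text{admissible codes}}\ \limsup_{K\to\infty}\frac{L_K}{K}.$$
All lower bounds below also hold with $\liminf$ in the definition of $L^*$, and all codes constructed satisfy $\sup_k\tr\E[P_{k|k}]<\infty$.

\begin{remark}
By causality, $L_K=\sum_{k\le K}I(x_0,\dots,x_k;\mathcal I_{e,k}|\mathcal I_{e,k-1})$, which is the directed information \cite{Massey}. The measure in \cite{Leong} has only $x_k$ in the $k$th term. It is no larger than $L_K$, so our upper bounds apply to it. Our lower bounds concern $L_K$, which also counts what a coded packet discloses about earlier states.
\end{remark}

Let $\phi_m$ be the spectral radius of the matrix with entries $\Pi(s,s')2^{-2B\gamma(s')/m}$. This matrix has a positive Perron eigenvector, so there is $c_0>0$ with
\begin{equation}\label{eq:PF}
c_0^{-1}\phi_m^K\le\E\big[2^{-2B(\gamma_1+\dots+\gamma_K)/m}\,\big|\,s_0\big]\le c_0\phi_m^K\quad\text{for all }K .
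\end{equation}
For i.i.d.\ $\gamma_k$ we have $\phi_m=1-\lambda+\lambda2^{-2B/m}$. Our standing assumption is a data rate condition of the type found in \cite{Minero,MineroMarkov}:
\begin{equation}\label{eq:track}
2^{2h_m/m}\phi_m<1,\qquad m=1,\dots,n .
\end{equation}
By Jensen's inequality it implies $h<\lambda B$. Lemma~\ref{lem:track}(ii) shows that it excludes only boundary cases and cases where estimation is impossible.

\section{Preliminary Results}\label{sec:prelim}
We write $\sI$ and $\sH$ for mutual information and entropy computed with the seed and the channel sequence held fixed. They are functions of $(\omega,\{s_k\})$, and $J_K=\E\,\sI(x;Y^K)$, $L_K=\E\,\sI(x;Z^K)$.

\subsection{Information Needed for Estimation}
The first lemma is a standard entropy argument, and does not assume \eqref{eq:track}.
\begin{lemma}\label{lem:track}
(i) Every admissible code has $\liminf_K J_K/K\ge h$.
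(ii) If $2^{2h_m/m}\phi_m>1$ for some $m$, then no code is admissible.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

\subsection{A Balance Inequality}
Define
\begin{gather*}
a_k\triangleq\sI(x;z_k|V^{k-1}),\qquad b_k\triangleq\sI(x;z_k|Y^{k-1}),\qquad c_k\triangleq\sH(z_k|x,V^{k-1}),\\
W_k\triangleq\sI(x;V^k),\qquad U_k\triangleq\sI(x;V^{k-1},z_k)=W_{k-1}+a_k .
\end{gather*}
The quantities $a_k,b_k,c_k,U_k$ depend only on $\omega,s_0,\dots,s_{k-1}$. By the chain rule,
\begin{equation}\label{eq:chain}
W_K=\sum_{k=1}^K\max(\gamma_k,\gamma_{e,k})\,a_k,\qquad\sI(x;Y^K)=\sum_{k=1}^K\gamma_kb_k\le W_K .
\end{equation}
The next lemma is a version of the key balance in \cite{Czap}.
\begin{lemma}\label{lem:balance}
Every code satisfies $c_k\le B-\max(a_k,b_k)$ and
$$\sI(x;Z^K)\ge W_K-\sum_{k=1}^K\gamma_k(1-\gamma_{e,k})(a_k+c_k).$$
\end{lemma}
\begin{proof}
We have $a_k+c_k=\sH(z_k|V^{k-1})\le B$ and $b_k+c_k\le\sH(z_k|Y^{k-1})\le B$. Also $W_K-\sI(x;Z^K)\le\sH(Y^K|Z^K)$. Expand this entropy in time order over the packets received by the estimator alone. The term at time $k$ is conditioned on at least $V^{k-1}$, and so is at most $a_k+c_k$.
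\end{proof}

\subsection{From Schedules to Codes}
Consider $N$ data packets and a frame of $T$ slots. A \emph{schedule} assigns to each slot either one of the data packets or a \emph{key packet} of fresh private uniform bits. It may use the seed, and the channel outcomes available to the sensor from the slot preceding the frame onwards. Let $N_e$ be the number of distinct data packets overheard, and $N_s$ the number of key packets received by the estimator alone.

\begin{definition}
A pair $(r,\ell)$ is \emph{attainable} if there are schedules with $N=\lceil rT/B\rceil$ such that, as $T\to\infty$ and for every channel state preceding the frame, all $N$ data packets are delivered with probability tending to one, and $B\,\E[N_e-N_s]\le\ell T+o(T)$.
\end{definition}

Attainability says nothing about rare failures, which an unstable system amplifies exponentially. The following lemma shows that they can be repaired at no cost in leakage.

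\begin{lemma}\label{lem:code}
Assume \eqref{eq:track}, and let $(r,\ell)$ be attainable with $h<r<\lambda B$. For every $\epsilon>0$ there is a code with $\sup_k\tr\E[P_{k|k}]<\infty$ and $\limsup_KL_K/K\le[\ell]^++\epsilon$. If $\ell<0$, the code can be chosen with $\sup_KL_K\le\epsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\section{Eavesdropper Channel State Known at Sensor}\label{sec:known}
We begin with the benchmark, for which the balance inequality suffices. Given $s_{k-1}=s$, let $\lambda(s)$, $\lambda_e(s)$ and $\lambda_o(s)$ be the probabilities that packet $k$ reaches the estimator, the eavesdropper, and the estimator only. For $0\le r\le\lambda B$ define
\begin{equation}\label{eq:LP}
\begin{split}
\ell(r)\triangleq\min_{0\le a(s)\le t(s)\le B}\ &\sum_s\pi(s)\big[\lambda_e(s)a(s)-\lambda_o(s)(B-t(s))\big]\\
\text{subject to }\ &\sum_s\pi(s)\big(\lambda_e(s)+\lambda_o(s)\big)a(s)\ge r,\qquad\sum_s\pi(s)\lambda(s)t(s)\ge r .
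\end{split}
\end{equation}
The function $\ell$ is continuous, piecewise linear and nondecreasing. Similar state dependent flow constraints describe broadcast erasure channels with memory \cite{Heindlmaier}.

\begin{theorem}\label{thm:known}
Assume \eqref{eq:track}. If the channel state is known, then $L^*=[\ell(h)]^+$.
\end{theorem}
\begin{proof}
Given a code, let $a(s)$ and $t(s)$ be the averages over $k\le K$ of $\E[a_k|s_{k-1}=s]$ and $\E[\max(a_k,b_k)|s_{k-1}=s]$. By \eqref{eq:chain} they are feasible for $r=J_K/K$. By Lemma~\ref{lem:balance} their objective value is at most $L_K/K$. Thus $L_K/K\ge\ell(J_K/K)$, and Lemma~\ref{lem:track} gives the lower bound.

Now take $h<r<r'<\lambda B$ and a minimizer for $r'$. By decreasing $a$ and then $t$, we may make both constraints equalities. In a slot following state $s$, use the seed to choose among three actions. With probability $a(s)/B$, send a data packet that nobody has received. With probability $(t(s)-a(s))/B$, send one that only the eavesdropper has received, if there is one. In all other cases send a key packet. This phase ends once each data packet has been received by somebody, which by the ergodic theorem takes $(r/r')T+o(T)$ slots.

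Subtracting the two equalities shows that packets held only by the eavesdropper are created at the same rate as opportunities to deliver them. Their number is the largest excess of creations over opportunities on an interval ending at the present time, and is therefore $o(T)$. Repeat those that remain until acknowledged, and then send key packets. This shows that $(r,(r/r')\ell(r'))$ is attainable. Apply Lemma~\ref{lem:code} and let $r,r'\downarrow h$.
\end{proof}

\section{Eavesdropper Channel State Unknown at Sensor}\label{sec:unknown}
From now on the sensor sees only the acknowledgements.

\subsection{Fading Model}
\begin{assumption}\label{ass:fade}
There is a stationary irreducible Markov chain $\{\theta_k\}$ on a finite totally ordered set, with transition matrix $M$, such that:
\begin{enumerate}
\item the chain is reversible, and is monotone in the sense that $M$ maps nondecreasing functions to nondecreasing functions;
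\item given the chain, the $\gamma_{e,k}$ are independent with means $p(\theta_k)$, where $p$ is nondecreasing;
\item $\{(\theta_k,\gamma_{e,k})\}$ is independent of $\{\gamma_k\}$.
\end{enumerate}
\end{assumption}
Here $s_k=(\gamma_k,\gamma_{e,k},\theta_k)$. The assumption covers i.i.d.\ links, Gilbert--Elliott links with nonnegative memory, and finite state block fading with geometric block lengths. It also covers the birth--death models used for Rayleigh fading \cite{Wang}, provided that $M(i,i+1)+M(i+1,i)\le1$ for each $i$.

The sensor's ignorance of the eavesdropper's link enters through the following property.
\begin{lemma}\label{lem:mono}
Under Assumption~\ref{ass:fade}, for every code and every $j\ge k$, the conditional means of $W_k$ and of $U_{k+1}$ given $\omega$, $\{\gamma_l\}$ and $\theta_j=i$ are nondecreasing in $i$.
\end{lemma}
\begin{proof}
Fix $\omega$ and $\{\gamma_l\}$. The joint law of $x,z_1,z_2,\dots$ is then fixed. Since additional packets cannot reduce mutual information, $W_k$ and $U_{k+1}$ are nondecreasing functions of $(\gamma_{e,1},\dots,\gamma_{e,k})$. By reversibility, the chain run backwards from time $j$ has transition matrix $M$. By monotonicity, two backward runs from $i\le i'$ can be coupled so as to remain ordered. Generating the receptions from common uniform variables then orders them as well.
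\end{proof}

\subsection{Least Information Revealed}
Let the $\gamma_k$ be i.i.d., and define
\begin{equation}\label{eq:kappa}
\kappa\triangleq1-\sum_{j\ge1}\lambda(1-\lambda)^{j-1}\,\Prob(\gamma_{e,1}=\dots=\gamma_{e,j}=0).
\end{equation}
This is the probability that a packet is overheard if it is repeated in consecutive slots until acknowledged. The next result states that no code does better: of the information about $x$ collected by the two receivers together, at most a fraction $1-\kappa$ first arrives in slots that the eavesdropper misses.

\begin{lemma}\label{lem:key}
Let the $\gamma_k$ be i.i.d.\ and let Assumption~\ref{ass:fade} hold. For every code and every $K$,
\begin{equation}\label{eq:key}
\sum_{k=1}^K\E[\gamma_k(1-\gamma_{e,k})a_k]\le(1-\kappa)\,\E[W_K].
\end{equation}
\end{lemma}
\begin{proof}
Let $g(i)$ be the probability that a repeated packet is not overheard, given that its first slot has fading state $i$. Then $\E[g(\theta_k)]=1-\kappa$, and
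\begin{equation}\label{eq:g}
g=(1-p)\big(\lambda+(1-\lambda)Mg\big).
\end{equation}
The right side is a contraction in $g$ which preserves nonnegative nonincreasing functions. Hence $g$ is nonincreasing.

Write $g_k=g(\theta_k)$, and set $a_0=U_0=0$. Packet $K+1$ does not appear in \eqref{eq:key}, so we may take it to be constant, giving $a_{K+1}=0$ and $U_{K+1}=W_K$. For $0\le k\le K$,
$$U_{k+1}-U_k=a_{k+1}-(1-\gamma_k)(1-\gamma_{e,k})a_k .$$
Given $\theta_k$, the variables $\gamma_k$, $\gamma_{e,k}$, $\theta_{k+1}$ are independent of each other and of $(a_k,U_k)$. Using \eqref{eq:g},
$$\E[g_{k+1}(1-\gamma_k)(1-\gamma_{e,k})a_k]=\E[g_ka_k]-\E[\gamma_k(1-\gamma_{e,k})a_k].$$
Multiply the previous identity by $g_{k+1}$, take expectations and sum over $k$. The terms $\E[g_ka_k]$ cancel, and summation by parts gives
\begin{align}
\sum_{k=1}^K\E[\gamma_k(1-\gamma_{e,k})a_k]&=\sum_{k=0}^K\E[g_{k+1}(U_{k+1}-U_k)]\nonumber\\
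&=\E[g_{K+1}W_K]+\sum_{k=1}^K\E[(g_k-g_{k+1})U_k].\label{eq:parts}
\end{align}
By Lemma~\ref{lem:mono}, $\E[W_K|\theta_{K+1}=i]$ is nondecreasing in $i$. Oppositely ordered functions of one variable have nonpositive covariance, so $\E[g_{K+1}W_K]\le(1-\kappa)\E[W_K]$.

The function $\bar U_k(i)\triangleq\E[U_k|\theta_k=i]$ is also nondecreasing. By reversibility, $(\theta_k,\theta_{k+1})$ and $(\theta_{k+1},\theta_k)$ have the same law. Therefore
\begin{align*}
\E[(g_k-g_{k+1})U_k]&=\E[(g_k-g_{k+1})\bar U_k(\theta_k)]\\
&=\tfrac12\E\big[\big(g(\theta_k)-g(\theta_{k+1})\big)\big(\bar U_k(\theta_k)-\bar U_k(\theta_{k+1})\big)\big]\le0 .
\end{align*}
Substitution in \eqref{eq:parts} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let the $\gamma_k$ be i.i.d., and suppose that \eqref{eq:track} and Assumption~\ref{ass:fade} hold. If the channel state is unknown, then
\begin{equation}\label{eq:main}
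L^*=\big[\kappa h-q(\lambda B-h)\big]^+ .
\end{equation}
Moreover, every code satisfies, for every $K$,
\begin{equation}\label{eq:finite}
L_K\ge\kappa J_K-q(\lambda BK-J_K).
\end{equation}
\end{theorem}
\begin{proof}
The pair $(\gamma_k,b_k)$ is a function of $\omega$ and the acknowledgements, and so is independent of $\gamma_{e,k}$. Since $c_k\le B-b_k$, \eqref{eq:chain} gives
$$\sum_{k=1}^K\E[\gamma_k(1-\gamma_{e,k})c_k]\le q\sum_{k=1}^K\E[\gamma_k(B-b_k)]=q(\lambda BK-J_K).$$
Together with Lemma~\ref{lem:balance}, \eqref{eq:key} and $\E[W_K]\ge J_K$, this proves \eqref{eq:finite}. The lower bound in \eqref{eq:main} follows from Lemma~\ref{lem:track}.

For the upper bound take $h<r<\lambda B$. Repeat each data packet until it is acknowledged, and fill the rest of the frame with key packets. By the ergodic theorem, almost surely the data phase lasts $N/\lambda+o(T)$ slots, and
$$N_e=\kappa N+o(T),\qquad N_s=q(\lambda T-N)+o(T).$$
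This holds from every initial state, as each has positive stationary probability. By bounded convergence $(r,\kappa r-q(\lambda B-r))$ is attainable. Apply Lemma~\ref{lem:code} and let $r\downarrow h$.
\end{proof}

The two terms in \eqref{eq:main} have a direct meaning. The estimator needs $h$ bits per slot, of which a fraction $\kappa$ is exposed. The remaining $\lambda B-h$ received bits per slot can carry key, of which a fraction $q$ is secret.

\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:main}, $L^*=0$ if and only if
\begin{equation}\label{eq:Bstar}
B\ge B^*\triangleq\frac h\lambda\Big(1+\frac{\kappa}{q}\Big).
\end{equation}
If $B>B^*$, then for every $\epsilon>0$ there is a code with
$$\sup_k\tr\E[P_{k|k}]<\infty,\qquad\sup_KL_K\le\epsilon,\qquad\E[P_{e,k|k}]\ge2^{-2\epsilon}\Cov(x_k)\ \text{ for all }k .$$
\end{corollary}
\begin{proof}
The first claim restates \eqref{eq:main}. If $B>B^*$, the attainable pairs above have $\ell<0$ for $r$ near $h$, so the last part of Lemma~\ref{lem:code} applies. For any vector $u$, the variable $u^\top x_k$ is Gaussian, and the eavesdropper has at most $\epsilon$ bits about it. By the Gaussian rate distortion bound, its mean squared error is at least $2^{-2\epsilon}u^\top\Cov(x_k)u$.
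\end{proof}

Thus the leakage found in \cite{Leong} can be removed by coding with packets of finite length, even when $\lambda_e>\lambda$. Below $B^*$ no code removes it.

\begin{remark}
The proof of \eqref{eq:finite} does not use the law of $x$. Taking $x$ to be a uniform message and applying Fano's inequality bounds the secret message capacity (vanishing error probability and leakage rate) by $\lambda Bq/(\kappa+q)$. Any smaller rate is achieved by sending key packets first and then repeating the encrypted data; this follows from \eqref{eq:leak} with a single message. For an i.i.d.\ eavesdropper, $\kappa=\lambda_e/(1-(1-\lambda)q)$, and we recover \cite[Corollary~1]{Czap}.
\end{remark}

\begin{remark}
Monotonicity cannot simply be dropped. Let $\gamma_{e,k}$ be a two-state chain with second eigenvalue $\rho\in(-1,0)$. A miss is followed by a miss one slot later with probability $q+\lambda_e\rho$, and two slots later with the larger probability $q+\lambda_e\rho^2$. Running separate retransmissions on odd and even slots therefore improves on \eqref{eq:main} whenever its right side is positive.
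\end{remark}

\section{Markovian Packet Drops on Both Links}\label{sec:both}
We now let $\{\gamma_k\}$ and $\{\gamma_{e,k}\}$ be independent two-state Markov chains, the extension mentioned at the end of \cite{Leong}. Write
$$\Prob(\gamma_{k+1}=1|\gamma_k=s)=\lambda_s,\qquad\Prob(\gamma_{e,k+1}=1|\gamma_{e,k}=i)=\rho i+(1-\rho)\lambda_e,$$
where $0<\lambda_0\le\lambda_1<1$ and $0\le\rho<1$. Assumption~\ref{ass:fade} holds with $\theta_k=\gamma_{e,k}$.

After a drop there are now two sensible choices. The sensor can \emph{repeat} at once, while the eavesdropper may still be in a fade. It can also \emph{wait} for the slot after the next acknowledgement, sending key packets in the meantime. Suppose that both receivers have just missed a packet. Under the two choices, the eavesdropper misses the next attempt with probabilities
$$q_r\triangleq q+\lambda_e\rho,\qquad q_w\triangleq q+\frac{\lambda_e\rho^2\lambda_0}{1-\rho(1-\lambda_0)} .$$
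The second is $q+\lambda_e\E[\rho^{\tau+1}]$, with $\tau\ge1$ geometric with parameter $\lambda_0$. If the same choice is always made, the packet is eventually delivered unheard with probabilities
$$\chi_r\triangleq\frac{q_r\lambda_0}{1-q_r(1-\lambda_0)},\qquad\chi_w\triangleq\frac{q_w\lambda_1}{1-q_w(1-\lambda_1)} .$$
A packet first sent just after an acknowledgement is therefore overheard with probabilities
$$\kappa_r\triangleq1-q\big(\lambda_1+(1-\lambda_1)\chi_r\big),\qquad\kappa_w\triangleq1-q\big(\lambda_1+(1-\lambda_1)\chi_w\big).$$

\begin{theorem}\label{thm:both}
Assume \eqref{eq:track}, let the channel state be unknown, and put $\kappa=\min(\kappa_r,\kappa_w)$.

(i) Every code satisfies \eqref{eq:finite}, and
$$[\kappa h-q(\lambda B-h)]^+\le L^*\le[\kappa_rh-q(\lambda B-h)]^+ .$$

(ii) The lower bound equals $L^*$ if $\kappa_r\le\kappa_w$ or $h<\lambda\lambda_1B$.

(iii) The conclusions of Corollary~\ref{cor:main} hold if $\kappa_r\le\kappa_w$ or $\lambda_1+\lambda_e\ge1$.
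\end{theorem}
\begin{proof}
Appendix~\ref{app:both} proves \eqref{eq:key} for this $\kappa$. The lower bounds then follow as in Theorem~\ref{thm:main}, where only \eqref{eq:key} and the independence of the links were used.

Repeating delivers $\lambda$ data packets per slot, and waiting delivers $\lambda\lambda_1$. In both cases the slots that carry data are determined by $\{\gamma_k\}$, so a fraction $q$ of the received key packets is secret. The ergodic theorem now shows that $(r,\kappa_rr-q(\lambda B-r))$ is attainable for $r<\lambda B$, and $(r,\kappa_wr-q(\lambda B-r))$ for $r<\lambda\lambda_1B$. Lemma~\ref{lem:code} gives (i) and (ii).

For (iii), note that $\kappa+q>1$. If $B\ge B^*$ and $q\le\lambda_1$, then $h<\lambda qB\le\lambda\lambda_1B$. Under either hypothesis the better schedule is thus available whenever $B\ge B^*$, and the proof of Corollary~\ref{cor:main} applies.
\end{proof}

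When $\kappa_w<\kappa_r$ and $h\ge\lambda\lambda_1B$, we have only the two bounds in (i).

\section{Numerical Studies}\label{sec:num}
We take the example of \cite{Leong},
$$A=\begin{bmatrix}1.2&0.2\\0.3&0.8\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix},$$
with i.i.d.\ $\gamma_k$ and $\lambda=0.6$. The eigenvalues are $1\pm\sqrt{0.1}$, so $h\approx0.396$ bits. For $B=1$ the left sides of \eqref{eq:track} are approximately $0.953$ and $0.921$, so the condition holds for all $B\ge1$. Table~\ref{tab} evaluates \eqref{eq:main} and \eqref{eq:LP} for a two-state eavesdropper link with memory $\rho$.

\begin{table}[h]
\caption{Least leakage rate $L^*$ in bits per slot}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|}\hline
&$\lambda_e=0.6$&$\lambda_e=0.8$&$\lambda_e=0.8$, $\rho=0.8$&$\lambda_e=0.8$, $\rho=0.8$\\
$B$&$\rho=0$&$\rho=0$&state unknown&state known\\\hline\hline
1&0.202&0.304&0.284&0.281\\\hline
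2&0&0.184&0.164&0.159\\\hline
3&0&0.064&0.044&0.038\\\hline
4&0&0&0&0\\\hline
\end{tabular}
\end{table}

One bit per packet suffices for estimation but forces leakage. Two bits allow arbitrarily small total leakage against an equally good link, and four bits against the better links. The last two columns differ, so the benchmark of Section~\ref{sec:known} could not have supplied the converse in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}
We have determined how much information must be revealed in order to track an unstable linear system with finite packets and public acknowledgements, when the estimator's drops are i.i.d.\ and the eavesdropper's link is independent, reversible and monotone. No causal code achieves a lower leakage rate than retransmission combined with key generation in the spare slots. With two-state Markov drops on both links, the answer has the same form outside a heavily loaded regime. That regime remains open, as does the exact tradeoff between leakage and a prescribed level of estimation error.

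\appendices
\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
For $K\ge1$, $\Cov(x_K)$ dominates both $Q$ and $A^{K-1}Q(A^{K-1})^\top$. By Weyl's inequality, the product of the $j$ largest singular values of $A^{K-1}$ is at least $|\sigma_1\cdots\sigma_j|^{K-1}$. Hence the projection of $x_K$ on the $m$ leading eigenvectors of $\Cov(x_K)$ has differential entropy at least $Kh_m-O(1)$.

Fix the seed and the channel, and let $\mathcal E_K$ be the resulting mean squared error. The conditional entropy of the projection given $Y^K$ is at most $\frac m2\log(2\pi e\mathcal E_K/m)$. For a constant $c>0$ we obtain
$$\mathcal E_K\ge c\,2^{2(Kh_m-\sI(x;Y^K))/m}.$$
With $m=n$, Jensen's inequality gives $\tr\E[P_{K|K}]\ge c\,2^{2(Kh-J_K)/n}$. The left side is $O(K)$ for an admissible code, which proves (i). For (ii), use $\sI(x;Y^K)\le B\sum_{k\le K}\gamma_k$ and \eqref{eq:PF} to see that $\tr\E[P_{K|K}]$ grows exponentially.

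\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Choose real coordinates in which $A$ is block diagonal, where block $A_i$ has size $d_i$ and all its eigenvalues satisfy $\log\max(|\sigma|,1)=\eta_i$. We use maximum norms. Fix $\zeta>0$ so small that
\begin{equation}\label{eq:zeta}
h+2n\zeta\le r,\qquad2^{4\zeta+2h_m/m}\phi_m<1\quad(m=1,\dots,n).
\end{equation}
The first $k_0$ slots carry key packets. They are followed by frames $j=0,1,\dots$ of length $T$. We choose $T$ large, and $k_0$ afterwards.

\subsection{Quantization}
We use a zooming quantizer, analysed with a functional due to Nair and Evans \cite{NairEvans}. The sensor runs a Kalman filter, whose error and innovation covariances are bounded. Fix a block $i$, and let $u_j$ be that block of the local estimate at time $k_0+jT$. Then
$$u_{j+1}=Fu_j+\tilde w_j,$$
where $F$ is the $T$th power of $A_i$, and the $\tilde w_j$ are zero mean Gaussian with bounded covariances. For large $T$ we have $\max(\|F\|,2)\le\Lambda\triangleq2^{(\eta_i+\zeta)T}$. For a constant $\nu>2$ put
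$$\beta\triangleq2^{-\nu-2}\Lambda^{-2},\qquad\Gamma\triangleq\beta^{-1/(\nu-2)} .$$

Start with $\bar u_{-1}=0$ and $\Delta_0=1$, and let $e_j=u_j-F\bar u_{j-1}$. If $|e_j|\le\Gamma\Delta_j$, set $\Delta'_j=\beta^{1/2}\Delta_j$ and quantize $e_j$ uniformly, with an error $e'_j$ satisfying $|e'_j|\le\Delta'_j$. Otherwise emit an overflow symbol, and set $\Delta'_j=\Gamma\Delta_j$ and $e'_j=e_j$. In either case put $\bar u_j=u_j-e'_j$ and $\Delta_{j+1}=\Lambda\Delta'_j+1$. Both can be computed from the symbols up to index $j$.

Let $\Psi(e,\Delta)\triangleq\Delta^2+|e|^\nu\Delta^{2-\nu}$, which is at least $|e|^2$. Without overflow, $\Psi(e'_j,\Delta'_j)\le2\beta\Delta_j^2$. With overflow, $\Psi(e'_j,\Delta'_j)\le2\Gamma^{2-\nu}|e_j|^\nu\Delta_j^{2-\nu}$. In both cases $\Psi(e'_j,\Delta'_j)\le2\beta\Psi(e_j,\Delta_j)$. Since $e_{j+1}=Fe'_j+\tilde w_j$,
$$\Psi(e_{j+1},\Delta_{j+1})\le2^\nu\big(\Lambda^2\Psi(e'_j,\Delta'_j)+1+|\tilde w_j|^\nu\big)\le\tfrac12\Psi(e_j,\Delta_j)+2^\nu(1+|\tilde w_j|^\nu).$$
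It follows that $\sup_j\E|u_j-\bar u_j|^2<\infty$.

There are $\lceil\Gamma\beta^{-1/2}\rceil^{d_i}+1$ symbols, which require $d_i\frac{\nu}{\nu-2}(\eta_i+\zeta)T+O(1)$ bits. For $\nu$ and then $T$ large, a symbol fits into $\mu_i\triangleq\lfloor(\eta_i+2\zeta)T\rfloor$ \emph{units} of $d_i$ bits, and $\Lambda\le2^{\mu_i}$. The symbols of all blocks form \emph{message $j$}. By \eqref{eq:zeta} it has at most $rT$ bits.

\subsection{Encryption and Transmission}
At the start of frame $j$, each bit of message $j$ is added modulo 2 to a random parity of all key bits acknowledged so far. The coefficients of these parities are independent uniform bits of the seed. The estimator can remove the parities. Each block has a first-in first-out queue, which its encrypted units now join.

Frame $j$ is \emph{regular} if the queues were empty before this arrival. The message is then padded to $N$ packets and sent by the given schedule, using a fresh part of the seed. If all $N$ packets are delivered, the frame is \emph{successful} and the queues are emptied. Otherwise the whole message stays queued.

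Any other frame is a \emph{recovery} frame. List the queued units by repeatedly taking the next unit from a queue with the most units left. Cut this list into packets and repeat each until acknowledged, sending zeros when the list runs out. Fully delivered units leave the queues at the end of the frame.

Let $l_j$ be the largest queue length, in units, at the end of frame $j$. After a regular frame, $l_j\le\max_i\mu_i$. Consider a recovery frame with $l_j>0$, in which $S$ bits reach the estimator. At least $S-n$ bits are removed. Take the blocks whose queues lost a unit or have final length $l_j$, and let $m$ be their total dimension. Each of these queues ends with at least $l_j-1$ units, since units are taken only from a longest queue. Their arrivals total at most $(h_m+2m\zeta)T$ bits. Counting bits,
$$m(l_j-1)\le ml_{j-1}+(h_m+2m\zeta)T-S+n .$$
Summing over the possible values of $m$, and using \eqref{eq:PF} and \eqref{eq:zeta}, we obtain in every recovery frame, for large $T$,
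$$\E[4^{l_j}|\text{past}]\le1+4^{l_{j-1}}\,4^{n+1}c_0\sum_{m=1}^n\big(2^{4\zeta+2h_m/m}\phi_m\big)^T\le1+\tfrac12\,4^{l_{j-1}} .$$
Hence $\sup_j\E[4^{l_j}]<\infty$.

At the end of frame $j$, the estimator has all symbols of block $i$ except possibly the last $t$, where $t\le l_j/\mu_i+1$. It estimates $u_j$ by $F^t\bar u_{j-t}$. The queue lengths depend only on the channel and the seed, and so are independent of $\{u_j,\bar u_j\}$. Given the queue lengths, the root mean squared error is at most a constant times
$$1+\Lambda+\dots+\Lambda^t\le2\Lambda^t\le2^{\mu_i+1}2^{l_j}.$$
Every later time until the end of the next frame is reached by at most $2T$ steps of prediction. Therefore $\sup_k\tr\E[P_{k|k}]<\infty$, for any $k_0$.

\subsection{Information Revealed}
Let $E_j$ be the number of encrypted bits of message $j$ that are ever overheard. Let $G_j$ be the number of key bits received by the estimator alone before frame $j$. Fix the channel and the scheduling part of the seed. This fixes $E_j$ and $G_j$, and leaves the parity coefficients uniform.

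Give the eavesdropper all key bits that it ever hears, and all overheard bits of messages $0,\dots,J$. After it subtracts the known key bits, it holds a vector of message bits plus a binary matrix times the secret key bits. The secret bits are uniform and independent of the plant and of the known key bits. Its information about $x$ is therefore at most the number of rows of the matrix minus its rank, which is the logarithm of the size of the left kernel.

A nonempty set of rows whose last member belongs to message $j$ sums to zero with probability $2^{-G_j}$. Indeed, that last row is uniform on $G_j$ coordinates, which contain the supports of the earlier rows. There are at most $2^{E_0+\dots+E_j}$ such sets. By Jensen's inequality, for $K$ no later than the end of frame $J$,
\begin{equation}\label{eq:leak}
L_K\le\E\log\Big(1+\sum_{j=0}^J2^{E_0+\dots+E_j-G_j}\Big).
\end{equation}

It remains to bound the exponents. Put $\tilde E_j=BN_e$ if frame $j$ is regular and successful, and $\tilde E_j=BT$ otherwise, so that $E_j\le\tilde E_j$. Let $\Phi_j$ be the number of bits queued at the end of frame $j$, plus $BT$ if this number is positive. Then $\Phi_{-1}=0$ and $|\Phi_j-\Phi_{j-1}|\le2BT$. Let $\delta=(\lambda B-r)/2$, and define the bounded variables
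$$X_j\triangleq\tilde E_j-(G_{j+1}-G_j)+\frac{2B}{\delta}(\Phi_j-\Phi_{j-1}).$$
In a regular frame $\Phi_j=\Phi_{j-1}$ with probability $1-o(1)$, so $\E[X_j|\text{past}]\le\ell T+o(T)$. In a recovery frame $S-n\ge(r+\delta)T$ with probability $1-o(1)$, and then $\Phi$ falls by at least $\delta T$. In that case $\E[X_j|\text{past}]\le-BT+o(T)\le\ell T+o(T)$, since attainability forces $\ell\ge-B$. The error terms are uniform because the channel has finitely many states.

Fix $\ell'>\ell$, and take $T$ so large that $\E[X_j|\text{past}]\le(\ell+\ell')T/2$. By the Azuma--Hoeffding inequality and a union bound,
$$\Xi\triangleq\sup_{j\ge0}\Big[\sum_{i=0}^j(X_i-\ell'T)\Big]^+$$
has an exponential tail, uniformly in $k_0$ and in the outcome of the first $k_0$ slots. Since $\Phi_j\ge0$,
$$E_0+\dots+E_j-G_j\le\Xi+(j+1)\ell'T+BT-G_0 .$$
With $\ell'=[\ell]^++\epsilon$, \eqref{eq:leak} gives $L_K\le\ell'K+O(\log K)$.

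If $\ell<0$, take $\ell'<0$ instead. The sum in \eqref{eq:leak} is then dominated by a geometric series, and
$$\sup_KL_K\le\E\log(1+c\,2^{\Xi-G_0})$$
with $c$ independent of $k_0$. As $\ell<0$, some channel state has $\gamma=1$ and $\gamma_e=0$, so $G_0\to\infty$ in probability as $k_0\to\infty$. The uniform tail bound on $\Xi$ shows that the right side tends to zero.

\section{Proof of \eqref{eq:key} for the Model of Section~\ref{sec:both}}\label{app:both}
Put $\chi=\max(\chi_r,\chi_w)$, $g_s=\lambda_s+(1-\lambda_s)\chi$ for $s\in\{0,1\}$, and $\bar\kappa=1-\kappa=qg_1$. The numbers $\chi_r$ and $\chi_w$ are the fixed points of the increasing contractions $t\mapsto q_r(\lambda_0+(1-\lambda_0)t)$ and $t\mapsto q_w(\lambda_1+(1-\lambda_1)t)$. Since also $g_0\le g_1$ and $q_w\le q_r$,
\begin{equation}\label{eq:chi}
\chi=\max(q_rg_0,\,q_wg_1)\le q_rg_1 .
\end{equation}
Define the weights
$$f_0\triangleq\chi-\bar\kappa,\qquad f_1\triangleq q_rg_1-\bar\kappa=\rho\lambda_eg_1,\qquad\bar f_s\triangleq\lambda_sf_1+(1-\lambda_s)f_0 .$$
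By \eqref{eq:chi}, $f_0\le f_1$ and $f_0\ge(q_w-q)g_1=\rho\lambda_0f_1/(1-\rho(1-\lambda_0))$. Hence
\begin{equation}\label{eq:f}
0\le\bar f_s\le\lambda_eg_1,\qquad\rho\bar f_s\le f_s\qquad(s=0,1).
\end{equation}

We measure how much more the two receivers know when the eavesdropper has just received a packet. Let
$$D_k(s)\triangleq\E[W_k|\gamma_k=s,\gamma_{e,k}=1]-\E[W_k|\gamma_k=s,\gamma_{e,k}=0],\qquad\Omega_k\triangleq q\sum_s\Prob(\gamma_k=s)f_sD_k(s).$$
Then $\Omega_0=0$, and $\Omega_k\ge0$ by Lemma~\ref{lem:mono}. Define also
$$\psi_k\triangleq\big[\gamma_k(1-\gamma_{e,k})-\bar\kappa\max(\gamma_k,\gamma_{e,k})\big]a_k .$$
By \eqref{eq:chain}, inequality \eqref{eq:key} says that $\sum_{k\le K}\E[\psi_k]\le0$. It therefore suffices to show that
\begin{equation}\label{eq:drift}
\E[\psi_{k+1}]+\Omega_{k+1}\le\Omega_k .
\end{equation}

Fix $k$ and $s$. Write $D=D_k(s)$, $a^i=\E[a_{k+1}|\gamma_k=s,\gamma_{e,k}=i]$ and $\bar a=qa^0+\lambda_ea^1$. All of these are nonnegative. Lemma~\ref{lem:mono}, applied to $U_{k+1}=W_k+a_{k+1}$, gives
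\begin{equation}\label{eq:cone}
a^0\le a^1+D .
\end{equation}
In either direction of time, the eavesdropper's chain keeps its value with probability $\rho$, and is otherwise redrawn from its stationary law. Given $(\gamma_k,\gamma_{e,k})$, the next channel state is independent of $(W_k,a_{k+1})$. The forward description gives
$$\E[\psi_{k+1}|\gamma_k=s]=\rho\big[q\lambda_s\kappa a^0-\lambda_e\bar\kappa a^1\big]+(1-\rho)\big[q\lambda_s\kappa-\lambda_e\bar\kappa\big]\bar a .$$
The backward description shows that, given $\gamma_k=s$ and $\gamma_{k+1}=s'$, the conditional means of $W_{k+1}$ for $\gamma_{e,k+1}=1$ and for $\gamma_{e,k+1}=0$ differ by
$$\rho(D+a^1-s'a^0)+(1-\rho)(1-s')\bar a .$$
Multiply this difference by $qf_{s'}$, average over $s'$, and add the previous display. The left side of \eqref{eq:drift} becomes
$$q\sum_s\Prob(\gamma_k=s)\big(\alpha_sa^0+\beta_sa^1+\rho\bar f_sD\big),$$
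where
\begin{align*}
\alpha_s&\triangleq\rho\lambda_s(\kappa-f_1)+(1-\rho)q(g_s-g_1),\\
\beta_s&\triangleq\rho(\bar f_s-\lambda_eg_1)+(1-\rho)\lambda_e(g_s-g_1).
\end{align*}
By \eqref{eq:f}, $\beta_s\le0$. Direct substitution and \eqref{eq:chi} give
$$\alpha_s+\beta_s=g_s-g_1\le0,\qquad\alpha_s+\rho\bar f_s=q_rg_s-\bar\kappa\le f_s .$$
If $\alpha_s\le0$, then $\alpha_sa^0+\beta_sa^1+\rho\bar f_sD\le f_sD$ by \eqref{eq:f}. If $\alpha_s>0$, then \eqref{eq:cone} bounds the same expression by
$$(\alpha_s+\beta_s)a^1+(\alpha_s+\rho\bar f_s)D\le f_sD .$$
This proves \eqref{eq:drift}.

\end{document}
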